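# The facility location relaxation with monotone submodular penalties: approximation schemes without binary search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak and Nagano gave two approximation schemes for the Lovász-extension relaxation of facility location with nonnegative costs and a monotone submodular penalty. We give a short proof of their theorem that needs neither a search for the optimal value nor a truncation of the penalty. In the same arithmetic model, both of our running times are at least as good as theirs, and the $\log\log n$ terms disappear.

## 1 Introduction

The aim of this paper is to simplify the proof of the main theorem of Chudak and Nagano [8, Theorem 3.8]. The theorem concerns facility location with $m$ facilities, $n$ clients, nonnegative costs, and a monotone submodular penalty $h$ on the set of unserved clients.

Hayrapetyan, Swamy and Tardos [12] introduced this problem and solved its relaxation by the ellipsoid method. Chudak and Nagano rewrote the relaxation using the Lovász extension [15]. They showed that a $(1+\varepsilon)$-approximate solution can be found in $O(mn(\varepsilon^{-2}+\log\log n))$ subgradient iterations. Given projections onto the base polytope, $O(\sqrt{mn}(\varepsilon^{-1}+\log\log n))$ iterations suffice. We know of no other proof of these two bounds.

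Their proof builds on [5, 7] and has several layers. Two methods of Nesterov give absolute errors proportional to the largest opening or penalty cost. To control that cost, one guesses the optimum, discards expensive variables and truncates $h$. An iterative procedure then converts a solution of the truncated instance into one of the original instance. Finally, a search lemma of Young [19] locates the right guess.

We avoid the guess, and with it the truncation, the conversion and the search. The only structural fact we need is that an optimal solution never uses an assignment whose stand-alone cost exceeds the optimum. Our first algorithm performs multiplicative updates scaled by the *current* objective value. A subgradient entry that is too large for this scale identifies a variable that can be deleted. Our second algorithm replaces the assignment constraints by a quadratic penalty and runs an accelerated gradient method once. The penalty is scaled by an easily computed number $L$, which bounds the unit price of repairing a constraint from above and the optimum from below. It does not matter how far $L$ is from the optimum. For $0<\varepsilon\le1$, the iteration counts become $O(mn+\varepsilon^{-2}n\log(m+1))$ and $O(\sqrt{mn}/\varepsilon)$.

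The ingredients have precedents. The structural fact is a special case of [8, Lemma 4.1], and our proof of it is a single step of the rescaling idea in [8, Lemma 3.5]. The lower bound $L$ is also from [8]. Multiplicative updates with a logarithmic potential are standard [2], and elimination steps already occur in Littlestone's Winnow [14]. Sridhar et al. [17] combine a quadratic penalty with rescaling for covering programs. Final repair steps are used by Allen-Zhu and Orecchia [1] for covering programs, and by Hajiaghayi, Mahdian and Mirrokni [11] for metric facility location. Without penalties, Young [20] has a nearly linear-time scheme. It searches for sets with a small ratio of cost to weight, which for a general $h$ is a submodular minimization problem. Our contribution is to combine these tools so that both bounds of [8] follow directly.

The proofs quote only two results: the greedy algorithm for base polytopes and linear-time projection onto a simplex.

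## 2 Preliminaries

Everything in this section is known. Norms and projections are Euclidean, and $e_j$ is the $j$th unit vector. For a vector $u$ and a scalar $t$, the expressions $u^+=\max\{u,0\}$, $u-t$ and $\min\{u,t\}$ are taken coordinatewise. As in [8], arithmetic operations have unit cost. Logarithms inside $O(\cdot)$ are read as at least $1$.

### 2.1 The Lovász extension

Let $h$ be a monotone submodular function on the subsets of an $n$-element set $V$, with $h(\varnothing)=0$. Its base polytope and Lovász extension are

$$\mathbf B(h)=\Big\{b\in\mathbb R^n:\ \sum_{j\in X}b_j\le h(X)\ \ (X\subseteq V),\ \ \sum_{j\in V}b_j=h(V)\Big\},\qquad \widehat h(u)=\max_{b\in\mathbf B(h)}\langle b,u\rangle .$$

The *greedy algorithm* [9, 10] finds a maximizer for any $u\in\mathbb R^n$. Take any ordering with $u_{j_1}\ge\dots\ge u_{j_n}$ and put $b_{j_k}=h(\{j_1,\dots,j_k\})-h(\{j_1,\dots,j_{k-1}\})$.

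Every $b\in\mathbf B(h)$ satisfies $0\le h(V)-h(V\setminus\{j\})\le b_j\le h(\{j\})$. Hence $\widehat h$ is nondecreasing, as well as convex, positively homogeneous and subadditive. Also $\widehat h(e_j)=h(\{j\})$. For any $t\in\mathbb R$, an ordering that sorts $u$ also sorts both summands in $u=(u-t)^++\min\{u,t\}$. The three vectors therefore share a maximizer, and

$$\widehat h(u)=\widehat h\big((u-t)^+\big)+\widehat h\big(\min\{u,t\}\big).\tag{1}$$

We use the following standard link between proximal problems and projections (see [3]).

**Lemma 2.1** *Let $v\in\mathbb R^n$ and $\lambda>0$, and let $b$ be the projection of $v/\lambda$ onto $\mathbf B(h)$. Then $(v-\lambda b)^+$ minimizes $\lambda\widehat h(z)+\frac12\|z-v\|^2$ over $z\ge0$.*

*Proof:* Put $u=v-\lambda b$. The optimality condition of the projection is $\widehat h(u)=\langle b,u\rangle$. By (1) with $t=0$, we get $\widehat h(u^+)=\widehat h(u)-\widehat h(u-u^+)\le\langle b,u^+\rangle$. So the inequality

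$$\lambda\widehat h(z)+\tfrac12\|z-v\|^2\ \ge\ \lambda\langle b,z\rangle+\tfrac12\|z-v\|^2=\tfrac12\|z-u\|^2+\text{const}$$

is tight at $z=u^+$, which minimizes the right side over $z\ge0$. □

### 2.2 The accelerated proximal gradient method

The next theorem is the proximal form [4, 18] of Nesterov's accelerated method [16], with step sizes in the style of [13]. We include the usual proof for completeness.

**Theorem 2.2** *Let $\Phi=F+P$, where $F,P:\mathbb R^N\to\mathbb R$ are convex and $\nabla P$ is $\beta$-Lipschitz, $\beta>0$. In $k\ge1$ iterations one can find $y\ge0$ with*

$$\Phi(y)\le\Phi(x)+2\beta\|x\|^2/k^2\qquad\text{for all }x\ge0 .$$

*Each iteration performs $O(N)$ operations, evaluates $\nabla P$ once, and solves one problem $\min_{z\ge0}\{\lambda F(z)+\frac12\|z-v\|^2\}$ with $\lambda>0$.*

*Proof:* Start with $y^0=z^0=0$. In iteration $k$, let $\theta=2/(k+1)$ and $w=(1-\theta)y^{k-1}+\theta z^{k-1}$. Define the convex function $\ell(z)=F(z)+P(w)+\langle\nabla P(w),z-w\rangle\le\Phi(z)$, and put

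$$z^k=\arg\min_{z\ge0}\Big\{\ell(z)+\tfrac\beta k\|z-z^{k-1}\|^2\Big\},\qquad y^k=(1-\theta)y^{k-1}+\theta z^k .$$

The minimization has the stated form, with $\lambda=k/(2\beta)$ and $v=z^{k-1}-\lambda\nabla P(w)$. Note that $y^k-w=\theta(z^k-z^{k-1})$. Using in turn the Lipschitz bound, the convexity of $\ell$, and the strong convexity of the problem defining $z^k$, we obtain

$$\begin{aligned}
\Phi(y^k)&\le\ell(y^k)+\tfrac{\beta\theta^2}{2}\|z^k-z^{k-1}\|^2\\
&\le(1-\theta)\Phi(y^{k-1})+\theta\Big[\ell(z^k)+\tfrac\beta k\|z^k-z^{k-1}\|^2\Big]\\
&\le(1-\theta)\Phi(y^{k-1})+\theta\Big[\Phi(x)+\tfrac\beta k\big(\|x-z^{k-1}\|^2-\|x-z^k\|^2\big)\Big].
\end{aligned}$$

Multiplying by $k(k+1)$ shows that $k(k+1)(\Phi(y^k)-\Phi(x))+2\beta\|x-z^k\|^2$ is nonincreasing in $k$. At $k=0$ it equals $2\beta\|x\|^2$. □

## 3 Facility location with submodular penalties

An instance has facilities $1,\dots,m$ with opening costs $f_i\ge0$, a set $\mathcal D$ of $n$ clients, and service costs $c_{ij}\ge0$, where $m,n\ge1$. Leaving a set $X$ of clients unserved costs $h(X)$. The function $h$ is monotone and submodular, with $h(\varnothing)=0$ and $W=h(\mathcal D)>0$.

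Following [8], let $\gamma$ be the time for one evaluation of $h$. Let $\mathsf{QMB}$ be the time to minimize $\langle q,b\rangle+\frac12\|b\|^2$ over $b\in\mathbf B(h/W)$ for a given $q$. After scaling by $W$, this is the time for one projection onto $\mathbf B(h)$.

### 3.1 The relaxation

Let $o_i$ denote the opening of facility $i$, and $x_{0j}$ the unserved fraction of client $j$. The relaxation [8, (3)] is

$$\mathsf{OPT}=\min\Big\{\sum_{i=1}^m\sum_{j}c_{ij}x_{ij}+\sum_{i=1}^m f_io_i+\widehat h(x_0)\ :\ \sum_{i=0}^m x_{ij}=1,\ \ x_{ij}\le o_i\ (i\ge1),\ \ x\ge0\Big\}.\tag{2}$$

We regard $x$ as a matrix with rows $x_0,\dots,x_m$ and treat all rows alike. Put $h_0=h$. For $i\ge1$, put $h_i(\varnothing)=0$ and $h_i(X)=f_i+\sum_{j\in X}c_{ij}$ for $X\neq\varnothing$. These functions are monotone and submodular.

For $i\ge1$, the greedy algorithm at $u$ returns $c_i+f_ie_j$, where $c_i=(c_{ij})_j$ and $u_j$ is a largest entry of $u$. Thus $\widehat h_i(u)=\langle c_i,u\rangle+f_i\max_ju_j$ and $\mathbf B(h_i)=c_i+f_i\Delta_n$, where $\Delta_n$ is the unit simplex. It is best to take $o_i=\max_jx_{ij}$, so (2) becomes

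$$\mathsf{OPT}=\min_{x\in Q}F(x),\qquad F(x)=\sum_{i=0}^m\widehat h_i(x_i),$$

where $Q$ is the set of nonnegative matrices whose columns sum to $1$. Fix an optimal solution $x^*$.

To *normalize* a matrix is to divide each column by its sum. Suppose that $y\ge0$ has all column sums at least $s>0$. Its normalization $\bar y$ lies in $Q$ and satisfies $\bar y\le y/s$, so

$$\mathsf{OPT}\le F(\bar y)\le F(y)/s.\tag{3}$$

**Lemma 3.1** *If $x^*_{ij}>0$, then $h_i(\{j\})\le\mathsf{OPT}$.*

*Proof:* Let $t=x^*_{ij}$, and obtain $y$ from $x^*$ by replacing row $i$ with $(x^*_i-t)^+$. All column sums of $y$ are at least $1-t$. By (3) and (1),

$$(1-t)\,\mathsf{OPT}\le F(y)=\mathsf{OPT}-\widehat h_i(\min\{x_i^*,t\})\le\mathsf{OPT}-t\,h_i(\{j\}).$$

The first inequality is trivial if $t=1$, and the last holds because $\min\{x_i^*,t\}\ge te_j$. □

### 3.2 Two algorithms for the relaxation

#### 3.2.1 Multiplicative updates

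Let $0<\varepsilon\le1$ and $\delta=\varepsilon/2$. Start with all $x_{ij}=1/(m+1)$, and perform $(m+1)n+\lfloor8\varepsilon^{-2}n\ln(m+1)\rfloor+1$ rounds of the following steps.

1. For each row, use the greedy algorithm to find $g_i\in\mathbf B(h_i)$ with $\langle g_i,x_i\rangle=\widehat h_i(x_i)$. Record $x$ and its cost $F(x)=\langle g,x\rangle$. Stop if this cost is zero.
2. If some pair has $x_{ij}>0$ and $g_{ij}>F(x)$, set that $x_{ij}$ to zero (a *deletion*). Otherwise multiply every $x_{ij}$ by $1-\delta g_{ij}/F(x)$ (an *update*).
3. Normalize $x$.

Return the cheapest recorded matrix.

**Theorem 3.2** *For $0<\varepsilon\le1$, this algorithm returns $x\in Q$ with $F(x)\le(1+\varepsilon)\mathsf{OPT}$ in time*

$$O\Big(n^2(m+\log n+\gamma)\Big(m+\frac{\log(m+1)}{\varepsilon^2}\Big)\Big).$$

*Proof:* We first check by induction that $x\in Q$ at the start of each round, and that $x_{ij}>0$ whenever $x^*_{ij}>0$. A deleted pair has $h_i(\{j\})\ge g_{ij}>F(x)\ge\mathsf{OPT}$, so $x^*_{ij}=0$ by Lemma 3.1. An update multiplies each positive entry by at least $1-\delta$. In particular no column vanishes, and step 3 returns $x$ to $Q$.

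Consider the potential

$$\Psi(x)=\sum_{x^*_{ij}>0}x^*_{ij}\ln x_{ij}\le0,$$

which starts at $-n\ln(m+1)$. A deletion round does not decrease any surviving entry, so it does not decrease $\Psi$. Zero entries stay zero, so there are at most $(m+1)n$ such rounds.

Now take an update round with $F(x)>(1+\varepsilon)\mathsf{OPT}$, and put $a=\delta g/F(x)$. Then $\langle a,x\rangle=\delta$. Since $\langle g,x^*\rangle\le F(x^*)$, we also have $\langle a,x^*\rangle\le\delta/(1+\varepsilon)$. On the support of $x$, the entries of $a$ lie in $[0,\delta]$. For $0\le s\le\delta\le\frac12$ we have $-(1+\delta)s\le\ln(1-s)\le-s$. As the columns of $x^*$ sum to $1$, the increase in $\Psi$ is

$$\begin{aligned}
\sum_{x^*_{ij}>0}x^*_{ij}\ln(1-a_{ij})-\sum_j\ln\Big(1-\sum_ia_{ij}x_{ij}\Big)
&\ge\langle a,x\rangle-(1+\delta)\langle a,x^*\rangle\\
&\ge\frac{\delta(\varepsilon-\delta)}{1+\varepsilon}\ \ge\ \frac{\varepsilon^2}{8}.
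\end{aligned}$$

There can be at most $8\varepsilon^{-2}n\ln(m+1)$ such rounds. Hence some recorded matrix costs at most $(1+\varepsilon)\mathsf{OPT}$.

A round takes $O(n\log n+n\gamma)$ time for row $0$ and $O(mn)$ time for everything else. □

#### 3.2.2 A quadratic penalty

For each client $j$, choose a row $i(j)\in\{0,\dots,m\}$ minimizing $h_i(\{j\})$, and put $L=\max_jh_{i(j)}(\{j\})$. Every column of $x^*$ has a positive entry, so Lemma 3.1 gives $L\le\mathsf{OPT}$. For $0<\delta<1$, define

$$d_j(y)=1-\sum_{i=0}^m y_{ij},\qquad P(y)=\frac{L}{4\delta}\sum_jd_j(y)^2 .$$

A deficit $d_j(y)$ of at most $\delta$ can be removed by normalizing. The penalty $P$ pays for any excess over $\delta$.

**Lemma 3.3** *Given $y\ge0$ and the indices $i(j)$, one can find in $O(mn)$ time an $x\in Q$ with $F(x)\le(F(y)+P(y))/(1-\delta)$.*

*Proof:* For each $j$, add $(d_j(y)-\delta)^+$ to entry $(i(j),j)$. Every column sum is now at least $1-\delta$. By subadditivity, $F$ has grown by at most $L\sum_j(d_j(y)-\delta)^+$. This is at most $P(y)$, because $(d-2\delta)^2\ge0$ gives $(d-\delta)^+\le d^2/(4\delta)$ for every real $d$. Normalize and apply (3). □

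**Theorem 3.4** *For $0<\varepsilon\le1$, one can find $x\in Q$ with $F(x)\le(1+\varepsilon)\mathsf{OPT}$ in time*

$$O\Big(\frac{\sqrt{mn}}{\varepsilon}\,(mn+\mathsf{QMB})+n\gamma\Big).$$

*Proof:* Compute $W$, $L$ and the indices $i(j)$ in $O(mn+n\gamma)$ time. If $L=0$, assigning each $j$ to row $i(j)$ costs zero by subadditivity. So assume $L>0$, and let $\delta=\varepsilon/3$.

The Hessian of $P$ has one block per client, equal to $L/(2\delta)$ times the all-ones matrix of order $m+1$. Thus $\nabla P$ is $\beta$-Lipschitz with $\beta=(m+1)L/(2\delta)$. Moreover, $P(x^*)=0$ and $\|x^*\|^2\le n$. With $k=\lceil\sqrt{(m+1)n}/\delta\rceil$ iterations, Theorem 2.2 yields $y\ge0$ such that

$$F(y)+P(y)\le\mathsf{OPT}+\frac{(m+1)nL}{\delta k^2}\le\mathsf{OPT}+\delta L\le(1+\delta)\mathsf{OPT}.$$

Lemma 3.3 turns $y$ into $x\in Q$ with $F(x)\le\frac{1+\delta}{1-\delta}\mathsf{OPT}\le(1+\varepsilon)\mathsf{OPT}$.

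In each iteration, $\nabla P$ takes $O(mn)$ time. The minimization separates by rows, and by Lemma 2.1 it needs one projection onto each $\mathbf B(h_i)$. Row $0$ takes $O(n+\mathsf{QMB})$ time. For $i\ge1$, the polytope $c_i+f_i\Delta_n$ is a point or a scaled and translated unit simplex, so the projection takes $O(n)$ time [6]. □

### 3.3 The theorem of Chudak and Nagano

**Theorem 3.5** ([8, Theorem 3.8]) *For every instance as above and every $\varepsilon>0$, a feasible solution of (2) with cost at most $(1+\varepsilon)\mathsf{OPT}$ can be computed within each of the time bounds*

$$O\Big(mn^2(m+\log n+\gamma)\big(\log\log n+\tfrac1{\varepsilon^2}\big)\Big)$$

*and*

$$O\Big(\sqrt{mn}\,(mn+\mathsf{QMB})\big(\tfrac1\varepsilon+\log\log n\big)+n\gamma\big(\log\tfrac1\varepsilon+\log\log n\big)\Big).$$

*Proof:* Apply Theorems 3.2 and 3.4 with accuracy $\min\{\varepsilon,1\}$, and use $\log(m+1)=O(m)$. □

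The proof in [8] obtains the factor $\sqrt{mn}$ by projecting onto base polytopes of truncations of $h$. As noted there, truncation can destroy the structure that makes these projections fast, for example when $h$ is hierarchical. Theorem 3.4 needs a projection routine only for $h$ itself.

## 4 Extension to set covering with submodular costs

In this problem [8, 12], sets $S_1,\dots,S_m$ cover an $n$-element ground set. Each $S_i$ carries a monotone submodular function $h_i$ on its subsets, with $h_i(\varnothing)=0$. The relaxation has a variable $x_{ij}\ge0$ for each $j\in S_i$, and minimizes $\sum_i\widehat h_i(x_i)$ subject to $\sum_{i:\,j\in S_i}x_{ij}=1$ for all $j$.

Let $K=\sum_i|S_i|$, and let $\mu$ be the largest number of sets containing one element. Here $\gamma$ and $\mathsf{QMB}$ bound the evaluation and projection times for every $h_i$.

**Theorem 4.1** *For $0<\varepsilon\le1$, a feasible solution of this relaxation with cost at most $1+\varepsilon$ times its optimum can be computed within each of the time bounds*

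$$O\Big(K(\gamma+\log n)\Big(K+\frac{n\log\mu}{\varepsilon^2}\Big)\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt{\mu n}}{\varepsilon}(K+m\,\mathsf{QMB})+K\gamma\Big).$$

*Proof:* From (3) onward, the special form of $h_1,\dots,h_m$ was used only to bound running times. We may therefore repeat the proofs with $K$ variables, at most $\mu$ in each column.

In Theorem 3.2, start with uniform columns, so that initially $\Psi\ge-n\ln\mu$. There are at most $K$ deletions, and a round takes $O(K(\gamma+\log n))$ time.

In Theorem 3.4, the initial computation takes $O(K\gamma)$ time. We can take $\beta=\mu L/(2\delta)$ and $k=\lceil\sqrt{\mu n}/\delta\rceil$, and an iteration takes $O(K+m\,\mathsf{QMB})$ time. The final repair takes $O(K)$ time. □
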